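# A Short Proof of Exact Imitation in In-Context Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Yu et al. (2026): a one-layer linear self-attention model that minimizes a Fisher-weighted logit loss reproduces a bandit policy-optimization algorithm on every history. The original proof bounds the second-moment matrix of the adaptively collected data. We replace that analysis by counting roots. The logit error is a sum of per-round polynomials of degree at most two, and the first round of the training data already determines them. The proof needs no coverage assumption, and it gives exact imitation with probability $1-\delta$ from $2K\log(4K/\delta)$ trajectories for $K$ arms. It covers every teacher for the two-channel form of the layer, which is the form Yu et al. analyze. That form omits the attention of the query token to itself. When this term is kept, the theorem is false for some teachers. We identify those cases exactly and prove the theorem in all others.

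## 1 Introduction

A transformer can improve its decisions by reading its earlier actions and rewards, with no change to its weights. Yu et al. (2026) formalize this as In-Context Policy Optimization (ICPO). A teacher runs a policy-optimization rule on random bandits, and a linear self-attention (LSA) student is trained to match the teacher's logits. Their *Population Equivalence* theorem says that the optimal student agrees with the teacher on all histories. A companion theorem reaches the same conclusion from a finite sample.

Their proof writes the loss as a matrix quadratic and bounds its curvature from below. The hard step concerns the second moment of the action counts and reward sums. Its two diagonal blocks are bounded separately. Its off-diagonal block is controlled by perturbing one noise variable and applying a Lipschitz bound for softmax. A coverage assumption then makes the diagonal blocks dominate. The population theorem rests on six lemmas, and the finite-sample theorem adds two more, including covariance concentration. Much of this work arises because later actions depend on earlier rewards, which raises a question:

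<p align="center"><i>Can exact imitation be proved without analyzing the teacher's adaptive behavior?</i></p>

We show that it can. Student and teacher both add up one term per round, and the term is the same function of the arm and the reward in every round. It therefore suffices to compare them in round one, where the arm is uniform and the reward has a density. Our contributions are as follows.

- We prove Population Equivalence from the fact that a quadratic with three roots is zero. The proof uses no second-moment estimate and no restriction on the noise level, the step size or the exploration rate.
- We derive the finite-sample theorem from the same fact and a coupon-collector bound, with a smaller sample size.
- We determine when the theorem survives the query's attention to itself. This settles the scope of the statement and is not needed for the two-channel result.

**Notation.** We write $[K]=\{1,\dots,K\}$, $e_a$ for the standard basis vectors, and $\mathbf 1$ for the all-ones vector. The projection onto $\mathbf 1^\perp$ is $\Pi=I-\mathbf 1\mathbf 1^\top/K$. We set $F(p)=\mathrm{Diag}(p)-pp^\top$ and $\|x\|_\Gamma^2=x^\top\Gamma x$.

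## 2 Related Work

**In-Context Learning and In-Context Reinforcement Learning.** LSA is a standard model for in-context regression (von Oswald et al., 2023; Zhang et al., 2024). Lin et al. (2023) study supervised pretraining on trajectories of bandit algorithms. Liang and Lai (2026) construct LSA blocks for SARSA and actor-critic, and prove local convergence of training under excitation assumptions. Our setting and the expansion of the layer come from Yu et al. (2026). Theirs is the only earlier proof of the theorem that we know of.

**Identifiability and Length Generalization.** Yau et al. (2024) certify that all empirical minimizers of a linear attention model agree by checking that a feature second-moment matrix has full rank. Ustaomeroglu and Qu (2025) also use a rank condition to obtain length generalization. The closest argument to ours is that of Ahuja and Mansouri (2024, Theorem 1). For realizable additive models, under support conditions and with infinite data, they show that zero risk identifies the per-token map and hence the output at every length. We borrow this idea, though none of their results. In ICPO the per-token map is a polynomial, so three observations per arm replace the support conditions and also give the finite-sample result.

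## 3 Preliminaries

We use the setting of Yu et al. (2026). There are $K\ge2$ arms. In round $t$ the agent plays $A_t\in[K]$ and receives $r_t=w_{A_t}+\epsilon_t$, where the noise is centered and $\sigma_\xi$-sub-Gaussian. A *history* is any sequence $\mathcal H_t=((A_s,r_s))_{s\le t}$ in $[K]\times\mathbb R$ with $t\ge1$.

**Policy Optimization Framework.** Fix $c>0$, $\lambda\in\mathbb R$, $\gamma\in[0,1)$ and $U=H^{-1}$, where $H$ is the matrix of the quadratic regularizer. With $n_t=\sum_{s\le t}e_{A_s}$ and $g_t=\sum_{s\le t}r_se_{A_s}$, the teacher uses

$$
s^{\rm PO}_{t+1}=\frac ct\,U(g_t-\lambda n_t),\qquad 
p^{\rm PO}_{t+1}=(1-\gamma)\,\mathrm{softmax}(s^{\rm PO}_{t+1})+\frac\gamma K\mathbf 1 .
$$

Its initial logits are zero, so $A_1$ is uniform. The vectors $y_a:=c\,\Pi Ue_a$ span $\mathbf 1^\perp$, and

$$
t\,\Pi s^{\rm PO}_{t+1}=\sum_{s\le t}(r_s-\lambda)\,y_{A_s}. \tag{1}
$$

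**Supervised Pretraining Data.** A trajectory is produced by drawing $w\sim\mathcal N(0,\tau_w^2I)$ and running the teacher for $N\ge2$ rounds. We take $\tau_w>0$ and, as in the source, $w$ independent of $(A_1,\epsilon_1)$. Given $A_1=a$, the reward $r_1$ is then a nondegenerate Gaussian plus an independent variable, so it has a density. The dataset consists of the $M=B(N-1)$ prefixes of lengths $1,\dots,N-1$ of $B$ independent trajectories.

Yu et al. further impose the coverage assumption

$$
c_\lambda:=\tau_w\gamma/K-(1-\gamma)c\|U\|_{\rm op}\sigma_\xi^2/2>0,
$$

which implies $\tau_w>0$ and $\gamma>0$. We do not impose it.

**Linear Self-Attention.** The layer has parameters $\theta=(W^{PV},W^{KQ})$ and maps a matrix $E$ with $t+1$ columns to $E+W^{PV}EE^\top W^{KQ}E/t$.

## 4 Theoretical Framework for Exact Imitation

**The Forward Pass.** The columns of $E$ are the tokens $z_s=(e_{A_s},r_s)$ for $s\le t$, followed by the query $q=(\mathbf 1,0)$. The student's logits $\hat s_{t+1}$ are the first $K$ entries of the last output column,

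$$
q+\frac1tW^{PV}\Big(qq^\top+\sum_{s\le t}z_sz_s^\top\Big)W^{KQ}q .
$$

Its policy $\hat p_{t+1}$ is formed from the logits in the same way as the teacher's. Let $v_1,\dots,v_K,u$ be the columns of $\Pi[W^{PV}]_{1:K,:}$, and write $W^{KQ}q=(\phi_1,\dots,\phi_K,\psi)$. As $\theta$ varies, these are arbitrary vectors in $\mathbf 1^\perp$ and arbitrary scalars. Multiplying out gives

$$
t\,\Pi\hat s_{t+1}=d+\sum_{s\le t}(\phi_{A_s}+\psi r_s)(v_{A_s}+r_su),
\qquad d=\Big(\sum_a\phi_a\Big)\Big(\sum_av_a\Big). \tag{2}
$$

The vector $d$ comes from the query attending to itself. We distinguish two students.

- The **two-channel student** is (2) with $u=0$ and with $d$ replaced by $0$. Thus $t\,\Pi\hat s_{t+1}=W_nn_t+W_gg_t$, where $W_ne_a=\phi_av_a$ and $W_ge_a=\psi v_a$. The proofs of Yu et al. work with this form, optimizing over $(W_n,W_g)$. Our results hold whether these matrices are factored as above or have arbitrary columns in $\mathbf 1^\perp$.
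- The **full student** is (2) as written. Our results hold with or without the source's normal form $u=0$.

The source identifies the two in step (e) of its lemma "Two-channel projected logits". That step needs $d=0$, which the normal form does not imply, so we treat both students. One can remove $d$ by excluding the query from the keys and values, as von Oswald et al. (2023) do.

**Training Objective.** The population loss is

$$
\mathcal L(\theta)=\frac12\,\mathbb E\sum_{t=1}^{N-1}\big\|\Pi(\hat s_{t+1}-s^{\rm PO}_{t+1})\big\|_\Gamma^2,
\qquad
\Gamma=\frac1{N-1}\,\mathbb E\sum_{t=1}^{N-1}F(p_t).
$$

Here $p_t$ is the teacher's policy, taken either before or after mixing with the uniform distribution. Up to a positive factor, the empirical loss $\hat{\mathcal L}$ replaces both expectations by averages over the $B$ trajectories.

### 4.1 Theoretical Guarantees

We say that $\theta$ *imitates* the teacher if $\hat p_{t+1}(\mathcal H_t;\theta)=p^{\rm PO}_{t+1}(\mathcal H_t)$ for every history of every length. Two conditions matter for the full student only:

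- **(C)** Either $\lambda\sum_ay_a=0$, or $y_a=0$ for some $a$.
- **(E)** $K=N=2$, $\lambda=0$, and $y_1=\zeta y_2$ with $\zeta^2+3\zeta+1=0$.

Condition (C) holds when $\lambda=0$. It also holds when $\mathbf 1$ is an eigenvector of $H$, as it is for any regularizer that treats the arms symmetrically. Condition (E) describes an exceptional case of training on one-round prefixes alone.

**Theorem 4.1 (Population Equivalence).** *For the two-channel student and any teacher, $\mathcal L$ attains its minimum and every minimizer imitates the teacher. The same holds for the full student if (C) holds and (E) does not.*

The proof inspects only three first-round rewards per arm, so it carries over to finite samples.

**Theorem 4.2 (Finite sample result).** *In either setting of Theorem 4.1, let $\delta\in(0,1)$ and suppose that one of the following holds:*

*(a) $B\ge2K\log(4K/\delta)$.*

*(b) $\gamma>0$, $M\ge(4K/\gamma)\log(4K/\delta)$, and each $\epsilon_s$ has an atomless law given $(w,\mathcal H_{s-1},A_s)$, as Gaussian noise does.*

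*Then $\hat{\mathcal L}$ attains its minimum, and with probability at least $1-\delta$ every minimizer imitates the teacher. For any measurable choice of minimizer $\hat\theta$ and any history,*

$$
\mathbb E_{\rm train}\big\|\hat p_{t+1}(\mathcal H_t;\hat\theta)-p^{\rm PO}_{t+1}(\mathcal H_t)\big\|_2^2\le2(1-\gamma)^2\delta .
$$

The next result shows that the qualifications in these theorems cannot be dropped.

**Proposition 4.3 (Limits of imitation).**

1. *If (C) fails, no parameter of the full student imitates the teacher. This happens in instances where $c_\lambda>0$ and $\mathcal L$ attains its minimum.*
2. *If (E) holds, some population minimizer of the full student does not imitate the teacher.*
3. *Let $B=1$ and let the noise be zero. For either student and any $N$, some empirical minimizer almost surely disagrees with the teacher on a fixed one-round history.*

**Remark 4.4.** Theorem 4.1 contains the source's theorem for the model used in its proof, without the coverage assumption. For the full layer, parts 1 and 2 of Proposition 4.3 show that our conditions are necessary as well as sufficient.

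**Remark 4.5.** The source's sample condition is $M\gtrsim t^2(2K+\log(1/\delta))/c_\lambda^2$, which it summarizes as $\tilde O(N^2K/c_\lambda^2)$. Its hidden constant depends on $\tau_w$ through a sub-Gaussian norm. Since $c_\lambda\le\tau_w\gamma/K$ and $\log(4K)\le2K$, this condition with constant $4\tau_w^2$ gives

$$
M\ge4t^2K^2\gamma^{-2}\log(4K/\delta).
$$

For atomless noise this implies (b) for every $t\ge1$. For arbitrary noise it implies (a) whenever $t^2\ge N-1$, in particular when $t$ is the training horizon. By part 3 of Proposition 4.3, the condition does not suffice for arbitrary noise when $t$ is fixed and $N$ is unrestricted.

**Remark 4.6.** The source's second-moment lemma assumes that $w$ is independent of all the actions, although the teacher reacts to rewards from round two onward. Our proof uses independence only in round one.

## 5 Conclusion

Exact imitation in ICPO has a short explanation. The teacher is realizable, the logits are additive over rounds, and the first round determines each summand. Coverage conditions and matrix concentration are not needed. The substantive restriction is realizability, which for the full layer is exactly condition (C).

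# Appendix

## A Proofs and Technical Details for Section 4

### A.1 Preliminaries and Key Lemma

Subtracting (1) from (2) gives the scaled logit error

$$
D(\mathcal H_t):=t\,\Pi(\hat s_{t+1}-s^{\rm PO}_{t+1})=d+\sum_{s\le t}h_{A_s}(r_s), \tag{3}
$$

where

$$
h_a(r)=(\phi_a+\psi r)(v_a+ru)-(r-\lambda)y_a .
$$

For the two-channel student, $d=0$ and $h_a(r)=W_ne_a+rW_ge_a-(r-\lambda)y_a$. In all cases each coordinate of $h_a$ is a polynomial of degree at most two. Two logit vectors give the same policy exactly when they differ by a multiple of $\mathbf 1$. Hence $\theta$ imitates the teacher if and only if $D\equiv0$.

**Lemma A.1 (Three rewards per arm).** *Suppose that, for each arm $a$, the error $D$ vanishes on the one-round history $(a,r)$ for three distinct values of $r$. Then $h_a\equiv-d$ for all $a$, and $D(\mathcal H_t)=(1-t)d$ for every history.*

*Proof.* Each coordinate of $d+h_a$ has degree at most two and three roots, so it is zero. Substitute into (3). ∎

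### A.2 Imitation of Policy Optimization

*Proof of Theorem 4.1.*

**Step 1: the minimum is zero.** Take $u=0$, $v_a=y_a$, $\psi=1$ and $\phi_a=-\lambda$. Then every $h_a$ vanishes, so $D\equiv0$ for the two-channel student. For the full student, $d=-\lambda K\sum_ay_a$. If this is nonzero, (C) supplies an arm $j$ with $y_j=0$. Resetting $\phi_j=(K-1)\lambda$ then makes $d=0$ and keeps $h_j=0$.

**Step 2: a minimizer makes no training error.** Let $x\in\mathbf 1^\perp$ be nonzero, so that its coordinates are not all equal. If $p$ has full support, then

$$
x^\top F(p)x=\mathrm{Var}_{a\sim p}(x_a)>0 .
$$

Every $p_t$ has full support, so $\|x\|_\Gamma>0$. A minimizer has loss zero, and therefore $D(\mathcal H_t)=0$ almost surely for each $t\le N-1$.

**Step 3: the first round suffices.** Each arm $a$ is played first with probability $1/K$, and $r_1$ then has a density. So $D$ vanishes on $(a,r)$ for infinitely many $r$. Lemma A.1 gives $D(\mathcal H_t)=(1-t)d$ for every history.

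For the two-channel student $d=0$, and the proof is complete. For the full student with $N\ge3$, Step 2 at $t=2$ gives $d=0$. For the full student with $N=2$, Lemma A.2 below gives $d=0$. ∎

*Proof of Theorem 4.2.* Steps 1 and 2 apply equally to $\hat{\mathcal L}$. Its minimum is zero, and every minimizer has $D=0$ on every training prefix.

We use the standard coupon-collector estimate. Suppose that $m$ arms are drawn in sequence, and that at each draw every arm has conditional probability at least $\rho$. Let $X_a$ count the draws of arm $a$. Successive conditioning gives $\mathbb E\,2^{-X_a}\le(1-\rho/2)^m$, so

$$
\Pr(X_a\le2\text{ for some }a)\le\sum_a4\,\mathbb E\,2^{-X_a}\le4Ke^{-\rho m/2}. \tag{4}
$$

**Case (a).** Apply (4) to the $B$ first rounds, with $\rho=1/K$. With probability at least $1-\delta$, every arm is played first at least three times. The first rewards are independent and have densities, so they are almost surely distinct. Lemma A.1 now applies to every minimizer, and $d=0$ as in Step 3.

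**Case (b).** If $N=2$, then $M=B$ and (a) holds. Otherwise, list rounds $2,\dots,N-1$ of the trajectories, one trajectory after another. Apply (4) with $m=B(N-2)\ge M/2$ and $\rho=\gamma/K$. With probability at least $1-\delta$, every arm occurs at least three times in the list. Each listed reward has an atomless law given the earlier ones, so the rewards are almost surely distinct. In each listed round,

$$
h_{A_s}(r_s)=D(\mathcal H_s)-D(\mathcal H_{s-1})=0 .
$$

Thus each $h_a$ has three roots and vanishes. Any one-round training prefix then gives $d=0$.

The expectation bound follows as in Yu et al. (2026). The error is zero outside an event of probability at most $\delta$, and two $\gamma$-mixed policies are at squared distance at most $2(1-\gamma)^2$. ∎

### A.3 Boundary Cases and Counterexamples

This subsection treats the full student with $N=2$ and proves Proposition 4.3. Suppose that a full student has $h_a\equiv-d$ for all $a$. Comparing coefficients gives

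$$
\psi u=0,\qquad \psi v_a+\phi_au=y_a,\qquad \phi_av_a+\lambda y_a=-d .
$$

Multiplying $(\phi,\psi)$ by a nonzero scalar and dividing $(v,u)$ by it leaves (2) unchanged. We may therefore assume $\psi\in\{0,1\}$, and the equations become

$$
\begin{aligned}
\psi=1:&\quad u=0,\quad v_a=y_a,\quad(\phi_a+\lambda)y_a=-d;\\
\psi=0:&\quad u\ne0,\quad y_a=\phi_au,\quad\phi_a(v_a+\lambda u)=-d .
\end{aligned} \tag{5}
$$

In the second line $u\neq0$ because the $y_a$ span $\mathbf 1^\perp$.

**Lemma A.2 (One-round training).** *For the full student, suppose that $N=2$, (C) holds, and $h_a\equiv-d\ne0$ for all $a$. Then (E) holds.*

*Proof.* Since $d\ne0$, both $\sum_a\phi_a$ and $\sum_av_a$ are nonzero. In either line of (5), the $y_a$ are therefore nonzero and collinear, and their sum is nonzero. They span $\mathbf 1^\perp$, so $K=2$. Condition (C) then forces $\lambda=0$.

Write $y_1=\zeta y_2$. We have $\phi_av_a=-d$, and (5) shows that $\phi_1/\phi_2$ equals $\zeta$ or $1/\zeta$. The definition of $d$ gives

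$$
d=-(\phi_1+\phi_2)(\phi_1^{-1}+\phi_2^{-1})\,d=-(2+\zeta+\zeta^{-1})\,d .
$$

Hence $\zeta^2+3\zeta+1=0$. ∎

*Proof of Proposition 4.3.*

**Part 1.** Suppose that (C) fails and $\theta$ imitates the teacher. Lemma A.1 gives $d=0$ and $h_a\equiv0$. Every $y_a$ is nonzero, so the first line of (5) forces $\phi_a=-\lambda$ for all $a$, and the second forces $v_a=-\lambda u$ for all $a$. In both cases the definition of $d$ gives $d=-\lambda K\sum_ay_a\ne0$, a contradiction.

For an instance, take $K=2$, $N=3$, $U=\mathrm{Diag}(1,2)$, $c=\lambda=\tau_w=1$, $\gamma=1/2$, and Gaussian noise with $\sigma_\xi=1/10$. Then $c_\lambda=1/4-1/200>0$. Also $y_1=(1/2,-1/2)$ and $y_2=(-1,1)$, so (C) fails.

It remains to check that this instance has a minimizer. Put $X=(v_1,v_2,u)$ and $b=(\phi_1,\phi_2,\psi)$, so that (2) is bilinear in $(X,b)$. Let $\mathcal L_0$ be the loss with the same data and the same $\Gamma$, but with zero target logits. If $\mathcal L_0(X,b)=0$, Steps 2 and 3 give $d=0$ and

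$$
(\phi_a+\psi r)(v_a+ru)\equiv0\qquad(a=1,2).
$$

For each arm, one of the two factors vanishes identically. If $X$ and $b$ are both nonzero, the arms must use different factors, say $v_1=u=0$ and $\phi_2=\psi=0$. But then $d=\phi_1v_2\ne0$. So $\mathcal L_0>0$ whenever $X$ and $b$ are nonzero, and compactness gives $\mathcal L_0\ge\kappa\|X\|^2\|b\|^2$ for some $\kappa>0$. By rescaling we may restrict to $\|b\|=1$. There $\sqrt{\mathcal L}\ge\sqrt\kappa\,\|X\|-O(1)$ by the triangle inequality, so the continuous function $\mathcal L$ attains its minimum.

**Part 2.** Take $u=0$, $v_a=y_a$, $\psi=1$ and $(\phi_1,\phi_2)=(-1/\zeta,-1)$. Then $h_1=h_2\equiv-y_2$ and $d=-(2+\zeta+\zeta^{-1})y_2=y_2\ne0$. Thus $D$ vanishes on one-round histories, which makes the loss zero. It is nonzero on all longer histories.

**Part 3.** Let $w$ be the task of the single trajectory. Choose nonzero numbers $\phi_a$ with sum zero, and set $u=0$, $\psi=0$ and $v_a=(w_a-\lambda)y_a/\phi_a$. For either student, $d=0$ and $h_a(r)=(w_a-r)y_a$. All training rewards satisfy $r_s=w_{A_s}$, so the empirical loss is zero. On any fixed history $(a,r)$ with $y_a\ne0$, the error $(w_a-r)y_a$ is almost surely nonzero. ∎
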